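\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Short Proof of the Sasi--Rajan Rate for Multi-access Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-access coded caching with $K$ users and $K$ caches, where a user reads $z$ cyclically consecutive caches and a cache holds a fraction $k/K$ of the library, for integers $k,z$ with $kz<K$. For $\gcd(k,K)=1$ and $z\geq 2$, Sasi and Rajan gave a rate that is achievable with uncoded placement. We give a short, self-contained proof of their theorem. The server broadcasts one explicit symmetric polynomial in two variables, over any finite field with at least $K$ elements, and each user finds its missing sub-files one at a time by evaluation. The scheme has no case distinctions and needs no coprimality. Its rate is $(K-kz)(K-kz+1)/(2K)$, which never exceeds that of Sasi and Rajan. With $k+1$ variables and a different placement, the same argument reproves the achievability theorem that Wan, Wei, Cheng and Caire recently obtained from minors of a random matrix. The rates are known; our contribution is the code and the proof.
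\end{abstract}

\section{Introduction}
\label{sec1}
Content stored near the users while a network is idle can reduce the traffic when it is busy. Maddah-Ali and Niesen \cite{MN} showed that the saving is much larger if the server sends coded messages from which several users benefit at once. In their model every user owns one cache. Hachem, Karamchandani and Diggavi \cite{HKD} introduced the multi-access model, in which the caches lie on a circle and every user reads $z$ adjacent ones.

Sasi and Rajan \cite{SR} proved an achievable rate for this model by listing XOR transmissions, each of which its receivers decode on its own. The difficulty of their proof lies in fitting these XORs around the circle. We show that this difficulty disappears if the transmissions are taken to be the coefficients of a single polynomial.

{\it Notations:} We write $[a,b]$ for $\{a,a+1,\ldots,b\}$. Indices of users, caches and sub-files are read modulo $K$. An empty product equals $1$. Throughout, $k$ and $z$ are positive integers and
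\[
q=K-kz .
\]

\subsection{Background and Preliminaries}
A server holds $N$ files $W^0,\ldots,W^{N-1}$ of unit size. It reaches the users $U_0,\ldots,U_{K-1}$ through a noiseless broadcast link. There are $K$ caches $C_0,\ldots,C_{K-1}$, and $U_\alpha$ reads $C_\alpha,\ldots,C_{\alpha+z-1}$. A scheme with uncoded placement has two phases.
\begin{itemize}
\item {\it Placement.} Before the demands are known, parts of the files, of total size at most $N\gamma$, are copied into each cache. We take $\gamma=k/K$.
\item {\it Delivery.} Each user $U_\alpha$ announces a demand $W^{d(\alpha)}$. The server broadcasts a message from which every user, knowing the demands and the contents of its $z$ caches, must recover its file exactly.
\end{itemize}
A rate $\mathcal{R}$ is {\it achievable} if, for a suitable file length, some scheme broadcasts at most $\mathcal{R}$ units for every demand vector.

We fix a finite field $\F$ with at least $K$ elements and regard sub-files as vectors over $\F$. This does not restrict the model: for binary files, take $\F=\F_{2^m}$ with $m=\lceil\log_2K\rceil$ and read $m$ bits as one symbol.

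\subsection{Previous Results}
Reddy and Karamchandani \cite{RK1} achieved the rate $q^2/K$, and Serbetci, Parrinello and Elia \cite{SPE} achieved $1/K$ for $q=1$. The rate of Sasi and Rajan \cite{SR}, restated in Theorem~\ref{thm1}, is at most $q^2/K$ and is obtained for $\gcd(k,K)=1$.

Further rates were derived in \cite{RK2,KK} by splitting the delivery into structured index coding problems, which are solved with colorings and MDS codes. Wang, Cheng and Wu \cite{WCW} introduced the consecutive cyclic placement that we use. With it they achieved $q(q+1)/(2K)$ when $q=1$ or $q+1$ divides $K$. Their general rate does not imply Theorem~\ref{thm1}: at $K=8$, $k=1$, $z=4$ it equals $2$, while Theorem~\ref{thm1} gives $5/3$.

The closest work is that of Wan, Wei, Cheng and Caire \cite{WWCC}. They achieve
\begin{equation}\label{eq:wwcc}
\frac{q(q+k)}{K(k+1)}
\end{equation}
by determinant-based interference alignment, and they prove that for $N\geq K$ this is optimal for the placement of \cite{RK1}. The rate \eqref{eq:wwcc} equals $q(q+1)/(2K)$ for $k=1$ and is never larger. Hence the achievability of every rate proved below already follows from \cite{WWCC}.

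\subsection{Our Contributions}
\begin{itemize}
\item For $kz<K$ and $|\F|\geq K$, we give a delivery scheme of rate $q(q+1)/(2K)$ that consists of the single formula \eqref{eq:T}. Its correctness uses only that a product of linear factors vanishes exactly when one factor does.
\item We deduce the theorem of \cite{SR}, for all of its parameters, from one inequality. No earlier result is used.
\item Under the same assumptions, we show that the argument extends to the rate \eqref{eq:wwcc}. This extension is not needed for the theorem of \cite{SR}.
\end{itemize}

The tools are familiar from other settings. Symmetric matrices and their evaluations underlie Blom's key distribution scheme \cite{Blom} and the product-matrix regenerating codes \cite{RSK}, which were extended to symmetric tensors in \cite{DW}. Low-degree polynomials with prescribed zeros are a standard source of low-rank matrices \cite{Alon}, also in index coding \cite{LS}. The last step of our decoder is the triangular criterion for linear independence \cite{BF}.

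Section~\ref{sec2} states the results and compares them with earlier work. Section~\ref{sec3} describes the scheme, and Section~\ref{sec4} contains closing remarks. Appendix~A verifies the decoding, and Appendix~B proves the extension.

\section{Main Result}
\label{sec2}
Our goal is the following theorem.

\begin{thm}[Sasi and Rajan {\cite[Theorem 1]{SR}}]
\label{thm1}
Let $\gamma=k/K$ with $k\in[1,K]$ and $\gcd(k,K)=1$, and let $z\in[2,\lceil K/k\rceil-1]$. Then the rate $\mathcal{R}_{SR}$ given below is achievable with uncoded placement.
\begin{itemize}
\item For $q=1$, $\mathcal{R}_{SR}=1/K$.
\item For even $q$,
\[
\mathcal{R}_{SR}=\sum_{r=q/2+1}^{q}\frac{2}{1+\lceil kz/r\rceil}.
\]
\item For odd $q>1$,
\[
\mathcal{R}_{SR}=\frac{1}{1+\lceil \frac{2kz}{q+1}\rceil}
+\sum_{r=(q+3)/2}^{q}\frac{2}{1+\lceil kz/r\rceil}.
\]
\end{itemize}
\end{thm}

It is easier to prove a stronger statement.

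\begin{thm}
\label{thm2}
Let $\gamma=k/K$ and $kz<K$. Over any finite field with at least $K$ elements, the rate $q(q+1)/(2K)$ is achievable with uncoded placement and $K$ sub-files per file.
\end{thm}

Theorem~\ref{thm2} is proved in Section~\ref{sec3} and Appendix~A.

\begin{proof}[Proof of Theorem~\ref{thm1}]
The bound on $z$ gives $kz<K$, so Theorem~\ref{thm2} applies. Counting a term with numerator $2$ twice, $\mathcal{R}_{SR}$ is always a sum of $q$ terms $1/(1+\lceil kz/r\rceil)$ with integers $r\geq(q+1)/2$. For every such $r$,
\begin{equation}\label{eq:ineq}
1+\left\lceil\frac{kz}{r}\right\rceil
\leq 2+\frac{kz-1}{r}
\leq 2+\frac{2(kz-1)}{q+1}
=\frac{2K}{q+1}.
\end{equation}
Hence $\mathcal{R}_{SR}\geq q(q+1)/(2K)$, and $\mathcal{R}_{SR}$ is achievable.
\end{proof}

\subsection{Comparison with the scheme in \cite{SR}}
The algorithm in \cite{SR} runs for $\lceil q/2\rceil$ rounds. Each round divides the sub-files again and uses one of three families of XORs, chosen according to the parities of $q$ and $\lceil kz/r\rceil$. Decoding is verified in five lemmas. Our scheme has no rounds, no second division and no parity cases. Its rate is also strictly smaller whenever $q\geq2$ in Theorem~\ref{thm1}, since the second inequality in \eqref{eq:ineq} is then strict at $r=q$.

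\subsection{Comparison with the scheme in \cite{RK2}}
It is noted in \cite{WWCC} that the rate of \cite{RK2} is at most $\mathcal{R}_{SR}$. This route to Theorem~\ref{thm1} requires a decomposition into index coding problems, a proper coloring of each, and the local chromatic number bound. The resulting rate is a sum over the weak compositions of $q-1$, which must still be compared with $\mathcal{R}_{SR}$. We need none of the first three steps, and our comparison is \eqref{eq:ineq}.

\subsection{Comparison with the scheme in \cite{WWCC}}
We rely here on the overview in \cite[Section I-C]{WWCC}. The encoding coefficients there are minors of a random matrix. One has to show that the interference at each user falls in a small subspace, and that the desired symbols keep full dimension and can be separated from it. Our code is explicit, and its proof involves no random choice, determinant or rank computation. One substitution removes all the interference that a user cannot subtract, and the remaining equations are already triangular. We do not claim that the two codes are algebraically unrelated.

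The simplification is not due to aiming at a weaker rate. In Appendix~B the same steps prove the achievability part of \cite[Theorem 1]{WWCC}, in the following form.

\begin{thm}
\label{thm3}
Let $\gamma=k/K$ and $kz<K$. Over any finite field with at least $K$ elements, the rate \eqref{eq:wwcc} is achievable with the uncoded placement of \cite{RK1}.
\end{thm}

\section{Placement and Delivery Scheme}
\label{sec3}
We now construct the scheme of Theorem~\ref{thm2}. Note that $1\leq q<K$.

\subsection{Placement Scheme}
Up to indexing, the placement is that of \cite{WCW}. Divide each file $W^n$ into $K$ equal sub-files $W^n_0,\ldots,W^n_{K-1}$. The cache $C_\alpha$ stores
\[
W^n_{\alpha},\ W^n_{\alpha+z},\ \ldots,\ W^n_{\alpha+(k-1)z}
\qquad\text{for all } n,
\]
which takes $Nk/K$ units. The user $U_\alpha$ therefore sees the sub-files with indices in $[\alpha,\alpha+kz-1]$, and it misses those with indices $\alpha-1,\ldots,\alpha-q$. Equivalently, the users that miss the index $j$ are those in
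\[
I_j=\{j+1,\ldots,j+q\}.
\]

In the placement of \cite{SR}, $U_\alpha$ sees the indices $[k\alpha,k\alpha+kz-1]$. For $\gcd(k,K)=1$, renaming $U_\alpha$ as $U_{k\alpha}$ gives the pattern above, so our delivery works for that placement too.

\subsection{Delivery Scheme}
Fix distinct elements $a_0,\ldots,a_{K-1}$ of $\F$. For $\beta\in I_j$, let
\[
P_{\beta,j}(X)=\prod_{\mu\in I_j\setminus\{\beta\}}(X-a_\mu).
\]
This polynomial has degree $q-1$, and
\begin{equation}\label{eq:zeros}
P_{\beta,j}(a_\mu)=0\iff \mu\in I_j\setminus\{\beta\}.
\end{equation}
The server broadcasts the polynomial
\begin{equation}\label{eq:T}
\boxed{\,T(X,Y)=\sum_{j=0}^{K-1}\sum_{\beta\in I_j}
W_j^{d(\beta)}\,P_{\beta,j}(X)\,P_{\beta,j}(Y).\,}
\end{equation}
Each coefficient of $T$ has the size of one sub-file. Since $T(X,Y)=T(Y,X)$, it suffices to send the coefficients of $X^uY^v$ with $0\leq u\leq v\leq q-1$. There are $q(q+1)/2$ of them, so the rate is $q(q+1)/(2K)$. Appendix~A shows that every user can decode.

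\begin{example}
Take $K=5$, $k=1$ and $z=2$, as in \cite[Example 1]{SR}, with $\F=\F_5$ and $a_\mu=\mu$. Here $q=3$, and the server sends six coefficients. The user $U_0$ needs $w_j=W_j^{d(0)}$ for $j=4,3,2$. It subtracts from $T$ the terms with $j\in\{0,1\}$ and sets $Y=0$, which leaves
\begin{align*}
G(X)={}&2w_4(X-1)(X-2)+4w_3(X-4)(X-1)\\
&+2w_2(X-3)(X-4).
\end{align*}
The values
\[
G(4)=2w_4,\quad G(3)=4w_4+2w_3,\quad G(2)=2w_3+4w_2
\]
give $w_4$, $w_3$ and $w_2$ in turn. The rate is $6/5$, while $\mathcal{R}_{SR}=3/2$.
\end{example}

\subsection{Sub-packetization Level}
The scheme uses $K$ sub-files over $\F$. Multiplication by a constant of $\F_{2^m}$ is linear over $\F_2$. For binary files, the scheme can therefore be run with XORs alone on $K\lceil\log_2K\rceil$ packets per file. This is within the worst-case bound $K^2$ stated in \cite{SR}.

\section{Discussion}
\label{sec4}
The two factors in \eqref{eq:T} have separate tasks. The factor in $Y$ separates the users, and the factor in $X$ separates the sub-files of one user. The same polynomial can do both, so $T$ is symmetric, and the number of transmissions drops from $q^2$ to $q(q+1)/2$.

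The cost, compared with \cite{SR}, is that a user combines several transmissions to obtain one sub-file. We have proved achievability only. Lower bounds under uncoded placement are given in \cite{RK1,WWCC}.

\begin{center}
APPENDIX A

Proof of Correctness of the Delivery Scheme
\end{center}
Fix any demand vector and any user $U_\alpha$. If $\alpha\notin I_j$, the user holds $W^n_j$ for every $n$, so it can subtract from $T$ all terms with this $j$. In the remaining terms $\alpha\in I_j$. By \eqref{eq:zeros}, setting $Y=a_\alpha$ removes those with $\beta\neq\alpha$. Thus the user knows
\[
G(X)=\sum_{i=1}^{q}c_i\,W_{\alpha-i}^{d(\alpha)}\,P_{\alpha,\alpha-i}(X),
\]
where $c_i=P_{\alpha,\alpha-i}(a_\alpha)\neq0$.

For $s\in[1,q]$, set $X=a_{\alpha-s}$ and apply \eqref{eq:zeros} again, recalling that $q<K$.
\begin{itemize}
\item The terms with $i>s$ vanish, since $\alpha-s\in I_{\alpha-i}\setminus\{\alpha\}$.
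\item The term with $i=s$ has a nonzero coefficient, since $\alpha-s\notin I_{\alpha-s}$.
\end{itemize}
Hence $G(a_{\alpha-s})$ determines $W_{\alpha-s}^{d(\alpha)}$ once the sub-files $W_{\alpha-i}^{d(\alpha)}$ with $i<s$ are known. Taking $s=1,\ldots,q$ in order, $U_\alpha$ recovers all of its missing sub-files. This proves Theorem~\ref{thm2}, and with it Theorem~\ref{thm1}.\hfill$\square$

\medskip
\begin{center}
APPENDIX B

Proof of Theorem~\ref{thm3}
\end{center}
{\it Placement.} The cache $C_j$ is read by the users in the arc $A_j=[j-z+1,j]$. Let $\mathcal{S}$ be the family of $k$-sets $S$ of cache indices whose arcs $A_j$, $j\in S$, are pairwise disjoint. It is nonempty because $kz<K$. As in \cite{RK1}, divide each file into equal sub-files $W^n_S$, $S\in\mathcal{S}$, and store $W^n_S$ in the caches $C_j$ with $j\in S$. Let $I_S$ be the set of the $q$ users outside the arcs of $S$. Since $\mathcal{S}$ is invariant under rotation, each cache stores a fraction $k/K$ of the sub-files, and each user misses a fraction $q/K$.

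{\it Delivery.} Put $P_{\beta,S}(X)=\prod_{\mu\in I_S\setminus\{\beta\}}(X-a_\mu)$ and broadcast
\[
T(X_0,\ldots,X_k)=\sum_{S\in\mathcal{S}}\sum_{\beta\in I_S}
W_S^{d(\beta)}\prod_{i=0}^{k}P_{\beta,S}(X_i).
\]
This polynomial is symmetric and has degree at most $q-1$ in each variable, so $\binom{q+k}{k+1}$ coefficients specify it. The sets $S$ with $0\in I_S$ correspond to the arrangements of $k$ arcs and $q-1$ single points in a row. Hence $|\mathcal{S}|\,q/K=\binom{q+k-1}{k}$, and the rate is
\[
\frac{q}{K}\binom{q+k}{k+1}\bigg/\binom{q+k-1}{k}=\frac{q(q+k)}{K(k+1)}.
\]

{\it Decoding.} After rotating the indices, it suffices to treat $U_0$. As in Appendix~A, it subtracts the terms it knows and sets $X_0=a_0$, which leaves
\[
\sum_{S'\in\mathcal{S}:\ 0\in I_{S'}}P_{0,S'}(a_0)\,W_{S'}^{d(0)}\prod_{i=1}^{k}P_{0,S'}(X_i),
\]
with every $P_{0,S'}(a_0)\neq0$. The arcs of these sets avoid $0$, so we regard them as intervals of integers in $[1,K-1]$.

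Fix $S$ with $0\in I_S$, and substitute the $k$ values $a_j$, $j\in S$, for $X_1,\ldots,X_k$. The coefficient of $W_{S'}^{d(0)}$ is then nonzero exactly when every element of $S$ lies in an arc of $S'$. This holds for $S'=S$. Suppose that it holds for some $S'$. The elements of $S$ are at least $z$ apart, so they lie in $k$ different arcs of $S'$. Each is at most the right endpoint of its arc, and these endpoints are the elements of $S'$. Therefore $\sum_{j\in S}j\leq\sum_{j\in S'}j$, with equality only if $S'=S$. So $U_0$ recovers its missing sub-files $W_S^{d(0)}$ in decreasing order of $\sum_{j\in S}j$.\hfill$\square$

\end{document}
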